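# Polynomial-Time Global Calibration of Covariate-Dependent Markov Chains with Smoothed Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Markov chain models of disease progression are often calibrated to the prevalence of a few observable states. When the transition probabilities depend on covariates, this is a non-convex least-squares problem. Eskandari et al. asked when its solution is unique and when first order methods find it. We give an answer for correctly specified models on arbitrary transition diagrams in which each covariate-dependent state has a self-transition, some fixed outgoing weight, a bounded number of bounded coefficients, and slopes bounded away from zero. The covariates are a signal with light tails, arbitrarily dependent across times and transitions, plus independent Gaussian noise of size $\sigma$. The signal must be recorded or simulable.

Given independent populations with initial mass at least $\pi$ in each covariate-dependent state, and the prevalence of even one state at every follow-up length up to $T+1$, we recover the coefficients of every state that influences the targets within $T$ steps. Time and sample size are polynomial in the number of states, $T$, $1/\sigma$, $1/\pi$, and the inverse accuracy. If all covariate-dependent states have influence, then with high probability the objective has a unique minimizer in the parameter set, and gradient descent from our estimate converges to it linearly. A single long trajectory also suffices for recovery if $\sigma$ is constant, the signal is bounded, stationary and rapidly mixing with known law, and the states remain populated. Without the noise, calibration is NP-hard. With it, the expected objective can still have exponentially many spurious local minima.

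## 1 Introduction

Most states of a disease progression model are never observed directly. A model of opioid use disorder (OUD), for example, may distinguish prescription use, misuse, disorder, and treatment, while the most reliable data count only overdose deaths. Policy questions concern the hidden transitions, such as how buprenorphine prescribing affects entry into treatment. Calibration has to infer these effects from the prevalence of the observed states.

Eskandari et al. [5] formulate this task for *covariate-dependent discrete-time Markov chains* (CD-DTMCs) as a deterministic least-squares problem. Although the problem is non-convex, BFGS recovers the ground truth in nearly all of their experiments. They close by asking for conditions under which the optimum is unique, and for conditions under which a first order method reaches it.

Two features make these questions difficult. First, the effect of a hidden transition reaches the target through other transitions that are also unknown, so its sign can vary and its average can vanish. Second, real covariates are correlated across time and across transitions, so an association between a covariate and a target need not be due to that covariate. Exhaustive search avoids both difficulties, but takes time exponential in the number of coefficients.

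We show that a small independent perturbation of the covariates is enough to overcome both difficulties in polynomial time, under the assumptions of Section 2. The main observation is that an incorrect model supplies the statistics needed to correct it. From any candidate coefficients we compute a short list of *tests*. Either one of them determines the coefficients of a state that is not yet calibrated, or none of those states matters for the targets.

### 1.1 CD-DTMC model and calibration problem

**CD-DTMC model.** We use the model of [5], with intercepts written separately. The state space is $S=[n]$. Each transition $ij$ of a given diagram is either *fixed*, with known weight $\hat p_{ij}>0$, or *covariate-dependent*, with weight
$$g_{ij}(z_{ij}),\qquad z_{ij}=\alpha_{ij}+w_{ij}^\top x_{ij}.$$
Here $g_{ij}$ is a known transition function and $x_{ij}$ is a covariate vector. Transition probabilities are obtained by normalizing the weights leaving each state.

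Let $C_i$ be the set of destinations of the covariate-dependent transitions leaving $i$, and let $S_c=\{i:C_i\neq\emptyset\}$. We collect the coefficients $(\alpha_{ij},w_{ij})_{j\in C_i}$ into $\beta_i$, and the covariates $(x_{ij})_{j\in C_i}$ into $x_i$. Let $c_i$ be the total fixed weight leaving $i$, and let $r_i\in\mathbb R^n$ be the probability vector proportional to the fixed weights. Row $i$ of the transition matrix $P$ is then
$$r_i+\sum_{j\in C_i}q_{ij}(x_i,\beta_i)(e_j-r_i),\qquad q_{ij}=\frac{g_{ij}(z_{ij})}{c_i+\sum_{k\in C_i}g_{ik}(z_{ik})}.\tag{1}$$
We write $q_i=(q_{ij})_{j\in C_i}$.

**Calibration to prevalence data.** Let $O\subseteq S$ be any nonempty set of observed states. A *window* $x=(x^{(0)},\dots,x^{(T)})$ lists the covariates for the $T+1$ steps that precede an observation. For $s\in O$, put
$$h^{(t)}(x,\beta)=P(x^{(t)},\beta)\cdots P(x^{(T)},\beta)e_s,\qquad h^{(T+1)}=e_s,$$
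suppressing $s$ in the notation. A population with initial distribution $\hat p^{(0)}$ that is followed for $T+1-t$ steps has prevalence
$$y_{t,s}(x,\beta)=(\hat p^{(0)})^\top h^{(t)}(x,\beta)$$
in state $s$. The steps before $t$ form its pre-baseline covariate history.

A *record of type* $t$ consists of a window and estimates $Y_{t,s}$, $s\in O$, of these prevalences. A *replicate* contains one record of each type $t=0,\dots,T$. Given $N$ replicates, the objective is
$$f_N(\beta)=\frac1N\sum_{\text{replicates}}\ \sum_{t=0}^T\sum_{s\in O}\big(y_{t,s}(x,\beta)-Y_{t,s}\big)^2,\tag{2}$$
where each term uses the window of its own record. If a replicate is one population observed at times $1,\dots,T+1$, then (2) is the objective of [5], averaged over $N$ populations with common coefficients.

### 1.2 Summary of approach and main contributions

The positive results assume a correctly specified model. Each state in $S_c$ must have a self-transition, some fixed outgoing weight, a bounded number of bounded coefficients, and slopes bounded away from zero. The diagram is otherwise arbitrary. The covariates have the form $x=m+\sigma\xi$, where $\xi$ is independent Gaussian noise and $m$ is an arbitrarily dependent, light-tailed signal that is recorded or can be simulated.

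**Global calibration.** Suppose that each state in $S_c$ has initial mass at least $\pi$. Theorem 4.1 recovers, to accuracy $\varepsilon$, the coefficients of every state whose influence on the targets is at least $\varepsilon$. Time and sample size are polynomial in $n,T,1/\sigma,1/\pi,1/\varepsilon$. The output approximately reproduces the true prevalence of the observed states at all follow-up lengths up to $T$. No identifiability, rank, or mixing condition is needed.

**Uniqueness and first order methods.** Suppose in addition that every state in $S_c$ has influence at least $\gamma>0$. Theorem 5.1 shows that polynomially many replicates give (2) a unique minimizer in the parameter set, and that gradient descent from our estimate converges to it linearly. The influence condition holds whenever the problem with follow-up lengths up to $T$ is locally well conditioned at the truth. In this setting, therefore, local well-posedness implies global tractability.

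**A single population.** Theorem 6.1 gives the recovery guarantee from one long trajectory. It assumes constant $\sigma$, a bounded, stationary, rapidly mixing signal with known law, and states that remain populated on average.

**Obstructions.** At $\sigma=0$, calibration is NP-hard (Proposition 7.1). At a fixed $\sigma>0$, the expected objective can have $2^{\Omega(n)}$ spurious local minima (Proposition 7.2). So neither the perturbation nor the initialization can simply be dropped.

### 1.3 Related work

**Markov chains and aggregate data.** Least-squares, moment, and optimal transport estimators are available for time-homogeneous chains with aggregate observations of all states [1, 9, 12]. Covariates appear in the likelihood methods of MacRae [11] and in Moffitt's work on repeated cross-sections [13]. These works do not give polynomial-time global guarantees for general diagrams with hidden states. The guarantee in [5] is convergence to a local solution. Deciding identifiability of parametrized hidden Markov models is hard in general [21].

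**Learning systems with hidden states.** Mossel and Roch [14] learn hidden Markov models under a nonsingularity condition and relate the general case to noisy parity. Sattar et al. [15] identify partially observed bilinear systems from independent inputs, with sample size exponential in the history length. Schapire [16] learns probabilistic read-once formulas under product distributions. Cheng [4] learns random automata from uniform words by comparing moments at two consecutive lengths, a device related to our Lemma 4.1. Sedghi and Anandkumar [17] allow Markovian inputs to recurrent networks by using score functions. Our results allow worst-case diagrams and arbitrary dependence in the signal. Covariates whose correlations are within an inverse polynomial of one are covered.

**Techniques.** The telescoping identity (5) is a form of the performance difference lemma [8], and the alternative between making progress and being finished is in the spirit of Kearns and Singh [10]. We also use inverse probability weighting [7], a ratio estimator in the style of Wald [19], the smoothed analysis viewpoint [18], and the familiar combination of a moment initializer with gradient descent [3]. The new ingredients are the tests of Proposition 3.1 and the use of self-transitions to turn any informative test into an exact equation for one state's coefficients.

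### 1.4 Organization

Section 2 states the assumptions. Section 3 constructs the tests, and Section 4 uses them to calibrate the model. Section 5 treats uniqueness and gradient descent, Section 6 treats a single population, and Section 7 gives the two obstructions. Section 8 discusses limitations. Deferred proofs are in the appendices.

## 2 Assumptions on transition functions, covariates, and data

Fix a constant $B\ge1$. The symbols $c,C$ denote positive constants that depend only on $B$ and may change between occurrences. The coefficients and degrees of all polynomial bounds may depend on $B$. We count arithmetic operations, elementary function evaluations, and random draws at unit cost. Unmarked norms are Euclidean.

**Assumption 2.1.** *For each $i\in S_c$:*

1. *The vector $\beta_i$ has at most $B$ entries, and each $g_{ij}$ is one of the three functions of [5]: $\ln(1+e^z)$, $1/(1+e^{-z})$, or $e^z$.*
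2. *We have $1/B\le c_i\le B$. The self-transition $ii$ is present, and $\hat p_{ii}\ge1/B$ if it is fixed.*
3. *The true coefficients $\beta^*$ satisfy $|\alpha^*_{ij}|\le B$ and $1/B\le\|w^*_{ij}\|\le B$.*

Let $\Theta_i$ be the set of coefficients that satisfy item 3 with $2B$ in place of $B$. The parameter set is $\Theta=\prod_{i\in S_c}\Theta_i$.

**Assumption 2.2.** *A window has the form $x=m+\sigma\xi$, where $0<\sigma\le1$ and $\xi$ is a standard Gaussian array independent of $m$. Every scalar entry $m_k$ satisfies*
$$\mathbb E\exp\big(\operatorname{dist}(m_k,[-B,B])^2/(B\sigma^2)\big)\le B.$$

**Assumption 2.3.** *Replicates are independent and identically distributed. Records of every type include $(m,x)$, with the same law. The targets satisfy $Y_{t,s}\in[0,1]$ and $\mathbb E[Y_{t,s}\mid m,x]=y_{t,s}(x,\beta^*)$. Finally, $\hat p^{(0)}_i\ge\pi>0$ for all $i\in S_c$.*

**Remark 2.1.** Assumption 2.2 covers three useful cases.

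- The signal is any random array with entries in $[-B,B]$, and $\sigma$ is arbitrarily small. Its law need not be known if $m$ is recorded.
- The covariates are independent standard Gaussians, as in the synthetic experiments of [5]. Here $m=0$ and $\sigma=1$.
- The window has any known Gaussian law with bounded means and variances and covariance at least $\sigma^2I$, for constant $\sigma$. One enlarges $B$ and samples $m$ from its conditional law given $x$.

In general, a signal sampled from its conditional law given $x$ serves as well as a recorded one.

Records within a replicate may be dependent. Their windows have a common law if they come from one stationary process, or from cohorts that enter at different dates and are surveyed on the same date under a common covariate law. The latter design permits trends. A target may be exact, a survey proportion, or the status of one individual.

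**Properties of a single row.** The three transition functions are real analytic and satisfy $0<g(z)\le e^z$, $g'>0$, and $|g^{(k)}|\le C_kg$ for each $k$. For the last property, each derivative of the sigmoid is the sigmoid times a polynomial in the sigmoid. Moreover, the sigmoid is the derivative of $\ln(1+e^z)$ and is bounded above by it. Consequently all $z$-derivatives of $q_i$ are bounded. In particular,
$$\|q_i(x_i,\theta)-q_i(x_i,\theta')\|_1\le C(1+\|x_i\|)\|\theta-\theta'\|.\tag{3}$$
Under Assumption 2.2, every fixed moment of $\|x_i^{(t)}\|$ is at most $C$.

Let $H$ be the vector of multivariate probabilists' Hermite polynomials of total degrees $1,\dots,R$. For a function $G$ of $x_i$ and a center $\mu$, define
$$\mathcal M_\mu G=\mathbb E[G(\mu+\sigma\xi)H(\xi)],\qquad \Phi_\mu(\theta)=\mathcal M_\mu P_{ii}(\cdot,\theta),$$
where $\xi$ is a standard Gaussian vector. Note that $\mathcal M_\mu$ annihilates constants.

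**Lemma 2.1.** *Under Assumption 2.1, there is an $R$ depending only on $B$ with the following property. For all $i\in S_c$, $\theta,\theta'\in\Theta_i$, $\|\mu\|_\infty\le B$, $\sigma\in(0,1]$, and $V\in\mathbb R^{C_i}$,*
$$\|\mathcal M_\mu(V^\top q_i(\cdot,\theta))\|\ge c\sigma^R\|V\|,\qquad c\sigma^R\le\|\Phi_\mu(\theta)\|\le C,$$
$$c\sigma^R\|\theta-\theta'\|\le\|\Phi_\mu(\theta)-\Phi_\mu(\theta')\|\le C\|\theta-\theta'\|.$$

*Proof.* See Appendix A. □

We fix this $R$ from now on.

## 3 Influence and the construction of tests

**Influence.** A *node* is a pair $a=(i,t)\in S_c\times[T]$. Its *contrasts*, for a given $s\in O$, are
$$v_{aj}=(e_j-r_i)^\top h^{(t+1)}(x,\beta^*)\in[-1,1],\qquad j\in C_i.$$
The contrast $v_{aj}$ is the change in the probability of being observed in state $s$ when an individual takes transition $ij$ in place of a fixed transition. Write $v_a=(v_{aj})_{j\in C_i}$. The *influence* of state $i$ is
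$$\gamma_i=\max_{s\in O,\ t\in[T]}\mathbb E\|v_{(i,t)}\|_\infty.$$
We call $\beta\in\Theta$ *$\varepsilon$-accurate* if
$$\|\beta_i-\beta_i^*\|\le\varepsilon\quad\text{for every }i\in S_c\text{ with }\gamma_i\ge\varepsilon.\tag{4}$$

To compare a candidate $\beta$ with the truth, let $P_t=P(x^{(t)},\beta^*)$ and $Q_t=P(x^{(t)},\beta)$. Telescoping gives
$$h^{(t)}(x,\beta^*)-h^{(t)}(x,\beta)=\sum_{t'=t}^TQ_t\cdots Q_{t'-1}(P_{t'}-Q_{t'})h^{(t'+1)}(x,\beta^*).\tag{5}$$
For a node $b=(i',t')$, set
$$\Delta_b=q_{i'}(x_{i'}^{(t')},\beta^*_{i'})-q_{i'}(x_{i'}^{(t')},\beta_{i'}).$$
By (1), entry $i'$ of $(P_{t'}-Q_{t'})h^{(t'+1)}(x,\beta^*)$ equals $\Delta_b^\top v_b$. Entries outside $S_c$ vanish.

**Lemma 3.1.** *Under Assumptions 2.1 and 2.2, for each $s\in O$,*
$$\mathbb E\sup_{\beta\ \varepsilon\text{-accurate}}\ \max_{t\in[T]}\|h^{(t)}(x,\beta)-h^{(t)}(x,\beta^*)\|_\infty\le CnT\varepsilon.$$
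*Moreover, $\mathbb E\|\nabla_{\beta_i}y_{t,s}(x,\beta^*)\|^2\le CT^2\sqrt{\gamma_i}$ for $t\in[T]$.*

*Proof.* By (5), the norm in the first claim is at most $\sum_b|\Delta_b^\top v_b|$. If the state of $b$ has influence at least $\varepsilon$, bound its term using (3) and (4). Otherwise bound it by $2\|v_b\|_\infty$. Both bounds are free of $\beta$ and have expectation at most $C\varepsilon$.

Differentiating (5) at $\beta^*$ gives
$$\|\nabla_{\beta_i}y_{t,s}\|\le C\sum_{t'\ge t}(1+\|x_i^{(t')}\|)\|v_{(i,t')}\|_\infty.$$
The second claim follows from the Cauchy–Schwarz inequality and $\|v\|_\infty^4\le\|v\|_\infty$. □

**Remark 3.1.** Thus an accurate model predicts the observed states for up to $T$ steps, from any initial distribution. If $\gamma_i=0$, then by (5) changing $\beta_i$ alone has no effect on these predictions. Conversely, suppose that the matrix $\sum_{t\ge1}\sum_s\mathbb E[\nabla y_{t,s}\nabla y_{t,s}^\top]$ has smallest eigenvalue $\lambda_0$ at $\beta^*$. Then every $\gamma_i$ is at least $c\lambda_0^2/(n^2T^6)$.

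**Tests.** A *test at node $b$* consists of an observed state $s$ and a function $W(x)\in[-1,1]$. Its *strength* is $\|\mathbb E[Wv_b]\|_\infty$. Section 4 shows that any test of non-negligible strength determines the coefficients of the state of $b$. The ideal test $\operatorname{sgn}(v_{bj})$ is unavailable, because it depends on $\beta^*$.

Fix $0<\delta\le\eta\le1/2$, and for each $i\in S_c$ fix a $\delta$-net $\Gamma_i\subset\Theta_i$ of size at most $(C/\delta)^B$. For a candidate $\beta$ and nodes $a=(i,t)$ and $b=(i',t')$ with $t'>t$, define
$$u_{aj}=(e_j-r_i)^\top h^{(t+1)}(x,\beta),\qquad M_{aj,b}=(e_j-r_i)^\top Q_{t+1}\cdots Q_{t'-1}e_{i'}.$$
Both quantities lie in $[-1,1]$ and can be computed by matrix-vector multiplications. The tests *generated by* $\beta$ are the following, over all $s,a,j,b$, all $j'\in C_{i'}$, and all $\theta\in\Gamma_{i'}$:
$$\operatorname{sgn}(u_{aj})\quad\text{at node }a,\tag{6}$$
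$$\operatorname{sgn}(u_{aj})\,M_{aj,b}\,\big(q_{i'j'}(x_{i'}^{(t')},\theta)-q_{i'j'}(x_{i'}^{(t')},\beta_{i'})\big)\quad\text{at node }b.\tag{7}$$

Test (6) guesses that the candidate has the correct sign at $a$. If this guess fails, the failure must be caused by errors at later nodes, and the tests (7) detect those errors. The next proposition makes this precise with only polynomial loss. It uses no independence between covariates.

**Proposition 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\beta\in\Theta$ and $U\subseteq S_c$, and suppose that $\|\beta_i-\beta_i^*\|\le\eta$ for $i\in S_c\setminus U$. If every test generated by $\beta$ at a node in $U\times[T]$ has strength at most $\eta$, then*
$$\gamma_i\le Cn^2T^2\eta\qquad\text{for all }i\in U.$$

*Proof.* Fix $s\in O$, a node $a=(i,t)$ with $i\in U$, and $j\in C_i$. Apply $(e_j-r_i)^\top$ to (5) at time $t+1$. This gives
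$$v_{aj}-u_{aj}=\sum_bM_{aj,b}\,\Delta_b^\top v_b,\tag{8}$$
where $b$ ranges over nodes later than $a$. Multiplying by $\operatorname{sgn}(u_{aj})$ and taking expectations yields
$$\mathbb E|u_{aj}|=\mathbb E[\operatorname{sgn}(u_{aj})v_{aj}]-\sum_b\mathbb E[\operatorname{sgn}(u_{aj})M_{aj,b}\Delta_b^\top v_b].$$

The first term is at most $\eta$, by the hypothesis on (6). Consider the term for $b=(i',t')$. If $i'\notin U$, its absolute value is at most $\mathbb E\|\Delta_b\|_1\le C\eta$, by (3). If $i'\in U$, replace $\beta^*_{i'}$ in $\Delta_b$ by a nearest point of $\Gamma_{i'}$. This changes the term by at most $C\delta$. The result is a sum of at most $B$ quantities $\mathbb E[Wv_{bj'}]$ with $W$ of the form (7), and each has absolute value at most $\eta$. Hence
$$\mathbb E|u_{aj}|\le CnT\eta\qquad\text{for all }a\in U\times[T]\text{ and all }j.\tag{9}$$

Now exchange the roles of $\beta$ and $\beta^*$ in (8). The coefficients that replace $M_{aj,b}$ still lie in $[-1,1]$, so
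$$|v_{aj}|\le|u_{aj}|+\sum_b|\Delta_b^\top u_b|.$$
A term with $b\in U\times[T]$ has expectation at most $CnT\eta$, by (9). Any other term has expectation at most $C\eta$, by (3). There are at most $nT$ terms and at most $B$ values of $j$, which proves the claim. □

## 4 A global calibration algorithm

**From a test to an equation.** Let $(s,W)$ be a test at $b=(i,t)$. Abbreviate $x'=x_i^{(t-1)}$ and $x''=x_i^{(t)}$, and define $m',m''$ in the same way. We will reweight the data so that $x'$ and $x''$ behave as if they had been assigned at random.

Let $\mathcal G$ be the set of vectors of the dimension of $x_i$ with entries in $\sigma\mathbb Z\cap[-B,B]$. Then $|\mathcal G|\le(C/\sigma)^B$. For $\mu=(\mu',\mu'')\in\mathcal G^2$, let $I_\mu$ be the indicator that $\mu'$ and $\mu''$ are the grid points nearest to $m'$ and $m''$, with ties broken by a fixed rule, and that
$$\|m'-\mu'\|^2+\|m''-\mu''\|^2\le C_0\sigma^2\ln(2/\eta).$$
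By Assumption 2.2 and Markov's inequality, we can choose $C_0=C_0(B)$ so that $\mathbb E\sum_\mu I_\mu\ge1-\eta/2$.

Let $\tilde x$ be the window obtained by redrawing the noise in $x'$ and $x''$, keeping $m$ and all other noise fixed. Put
$$Z=W(\tilde x)\,I_\mu\exp\left(\frac{\|x'-m'\|^2+\|x''-m''\|^2-\|x'-\mu'\|^2-\|x''-\mu''\|^2}{2\sigma^2}\right).$$
With $H'=H((x'-\mu')/\sigma)$ and $H''=H((x''-\mu'')/\sigma)$, define
$$J=\mathbb E[Y_{t,s}\,Z\,H''],\qquad J'=\mathbb E[Y_{t-1,s}\,Z\,H'H''^\top].\tag{10}$$
These moments are estimated from records of types $t$ and $t-1$, respectively.

**Lemma 4.1.** *Under Assumptions 2.1–2.3, for every test and every $\mu$,*
$$J'=\Phi_{\mu'}(\beta_i^*)\,J^\top.\tag{11}$$
*If the test has strength greater than $\eta$, then some $\mu$ satisfies*
$$\|J\|\ge\kappa:=c\,\pi\eta\,\sigma^{R+2B}.$$
*The arrays $ZH''$ and $ZH'H''^\top$ have second moments at most $\eta^{-C}$.*

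*Proof.* In (10), replace each target by its conditional mean. Condition on $m$, on the redrawn noise, and on all original noise except that in $x'$ and $x''$. This fixes $W(\tilde x)$, $I_\mu$, and $h^{(t+1)}$. The exponential factor in $Z$ is a likelihood ratio. Under it, $x'$ and $x''$ are independent Gaussians with means $\mu'$ and $\mu''$ and covariance $\sigma^2I$. In particular, $H'$ and $H''$ have mean zero.

In the sum $y_{t,s}=\sum_k\hat p_k^{(0)}(P_th^{(t+1)})_k$, only the term $k=i$ depends on $x''$. By (1), that term is
$$\hat p_i^{(0)}\big(r_i^\top h^{(t+1)}+q_i(x'',\beta_i^*)^\top v_b\big).$$
It follows that
$$J=\hat p_i^{(0)}\,\mathcal M_{\mu''}\big(V_\mu^\top q_i(\cdot,\beta_i^*)\big),\qquad V_\mu=\mathbb E[W(\tilde x)I_\mu v_b].\tag{12}$$
In the sum
$$y_{t-1,s}=\sum_{k,k'}\hat p_k^{(0)}(P_{t-1})_{kk'}(P_th^{(t+1)})_{k'},$$
only the term $k=k'=i$ depends on both $x'$ and $x''$. It equals the preceding term multiplied by $P_{ii}(x',\beta_i^*)$. This proves (11).

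The contrast $v_b$ is the same at $x$ and at $\tilde x$, and $(m,\tilde x)$ has the law of $(m,x)$. Hence
$$\Big\|\sum_\mu V_\mu-\mathbb E[Wv_b]\Big\|_\infty\le\eta/2.$$
If the strength exceeds $\eta$, then some $\mu$ has $\|V_\mu\|\ge\eta/(2|\mathcal G|^2)$. Equation (12) and Lemma 2.1 give the lower bound on $\|J\|$.

Finally, put $\Lambda=(\|m'-\mu'\|^2+\|m''-\mu''\|^2)/\sigma^2$. Given $m$, the likelihood ratio has fourth moment $e^{6\Lambda}$, and the moments of $H'$ and $H''$ are bounded by polynomials in $\Lambda$. Since $\Lambda\le C_0\ln(2/\eta)$ when $I_\mu=1$, the Cauchy–Schwarz inequality gives the last claim. □

Equation (11) is exact for every test, however inaccurate the model that generated it. Errors made in one round therefore do not bias the next.

**Updating one state.** Suppose that we have estimates $(\hat J,\hat J')$ for a list of tests and grid pairs at state $i$. We select the entry with the largest $\|\hat J\|$ and return
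$$\theta\in\arg\min_{\theta\in\Gamma_i}\left\|\Phi_{\mu'}(\theta)-\hat J'\hat J/\|\hat J\|^2\right\|.\tag{13}$$
If the selected $\hat J$ is zero, we return any point of $\Gamma_i$. The integral $\Phi_{\mu'}(\theta)$ has bounded dimension, and we compute it to accuracy $\delta$ by quadrature.

**Lemma 4.2.** *Suppose that every entry of the list satisfies (11), that all estimates have error at most $\delta$, and that some entry has $\|J\|\ge\kappa$, where $2\delta\le\kappa\le1$. Then (13) returns $\theta$ with $\|\theta-\beta_i^*\|\le C\delta/(\kappa\sigma^R)$.*

*Proof.* The selected entry has $\|\hat J\|\ge\kappa/2$. Write $\phi=\Phi_{\mu'}(\beta_i^*)$. By (11), $\|\hat J'-\phi\hat J^\top\|\le C\delta$. Therefore $\hat J'\hat J/\|\hat J\|^2$ is within $C\delta/\kappa$ of $\phi$. Comparing $\theta$ with a net point nearest to $\beta_i^*$ gives $\|\Phi_{\mu'}(\theta)-\phi\|\le C\delta/\kappa$. Now apply Lemma 2.1. □

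---

**Algorithm 1** Global calibration

**Input:** Accuracy $\varepsilon$, any $\beta^{0}\in\Theta$, and $n$ disjoint batches of replicates

1. Set $\eta=c\varepsilon/(n^2T^2)$ and $\delta=c\eta\kappa\sigma^R$, with $c$ sufficiently small. Start with an empty list of tests.
2. For $k=1,\dots,n$:
   - Add the tests generated by $\beta^{k-1}$ to the list.
   - Using batch $k$, estimate (10) by sample averages for every listed test and every grid pair.
   - For each $i\in S_c$, compute $\beta_i^{k}$ from (13).
3. Return $\beta^{n}$.

---

**Theorem 4.1.** *Suppose that Assumptions 2.1–2.3 hold, and let $\varepsilon,\zeta\in(0,1)$. With a number of replicates and operations polynomial in*
$$n,\ T,\ 1/\sigma,\ 1/\pi,\ 1/\varepsilon,\ 1/\zeta,$$
*Algorithm 1 returns an $\varepsilon$-accurate point with probability at least $1-\zeta$.*

*Proof.* The quantity $1/\delta$, the numbers of tests and grid pairs, and the second moments in Lemma 4.1 are all polynomially bounded. Batch $k$ is independent of the tests to which it is applied. By Chebyshev's inequality and a union bound, batches of polynomial size make every estimate $\delta$-accurate with probability at least $1-\zeta$. We work on this event. The operation count is polynomial as well.

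For $0\le k\le n+1$, let $S_k$ be the set of states at which some test generated by $\beta^0,\dots,\beta^{k-1}$ has strength greater than $\eta$. Then
$$\emptyset=S_0\subseteq S_1\subseteq\dots\subseteq S_{n+1}\subseteq S_c.$$
By Lemmas 4.1 and 4.2, $\|\beta_i^k-\beta_i^*\|\le\eta$ whenever $k\le n$ and $i\in S_k$.

Since $|S_c|\le n$, there is a $k\le n$ with $S_{k+1}=S_k$. Apply Proposition 3.1 to $\beta^k$ and $U=S_c\setminus S_k$. Every state in $U$ has influence at most $Cn^2T^2\eta<\varepsilon$. Every other state of $S_c$ belongs to $S_k\subseteq S_n$, so its coefficients in $\beta^n$ have error at most $\eta\le\varepsilon$. □

## 5 Uniqueness and convergence of gradient descent

We now return to the two questions of [5]. Up to an additive constant, the expectation of $f_N$ is
$$F(\beta)=\sum_{t=0}^T\sum_{s\in O}\mathbb E\big(y_{t,s}(x,\beta)-y_{t,s}(x,\beta^*)\big)^2.$$

**Theorem 5.1.** *Suppose that Assumptions 2.1–2.3 hold and that $\gamma_i\ge\gamma>0$ for all $i\in S_c$. Let $\varepsilon,\zeta\in(0,1)$. There are $\lambda>0$, $L$, and $N_0$, with $1/\lambda$, $L$, and $N_0$ polynomial in $n,T,1/\sigma,1/\pi,1/\gamma,1/\varepsilon,1/\zeta$, such that*
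$$F(\beta)\ge\lambda\|\beta-\beta^*\|^2\qquad\text{for all }\beta\in\Theta.\tag{14}$$
*Moreover, for $N\ge N_0$, the following hold with probability at least $1-\zeta$.*

1. *The objective $f_N$ has a unique minimizer $\hat\beta$ in $\Theta$, and $\|\hat\beta-\beta^*\|\le\varepsilon$. If the targets are exact, then $\hat\beta=\beta^*$.*
2. *Run Algorithm 1 at a suitable inverse-polynomial accuracy, and start gradient descent on $f_N$ from its output with step size $1/L$. Each iteration multiplies the distance to $\hat\beta$ by at most $1-\lambda/L$.*

*Proof.* See Appendix B. □

With exact targets, one data set of polynomial size therefore determines $\beta^*$ to any precision. The number of gradient steps grows linearly with the number of digits required.

## 6 Calibration from a single population

Lemma 4.1 uses the fact that the initial distribution does not depend on the covariates. In the middle of a long trajectory, the distribution over states is unknown and correlated with future covariates. Self-transitions let us remove this correlation. By reweighting $\ell+1$ consecutive covariate vectors of state $i$, we isolate individuals who were already in $i$ a full $\ell$ steps earlier. The cost is exponential in $\ell$, but a logarithmic $\ell$ suffices.

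**Assumption 6.1.** *The covariates are $x^{(\tau)}=m^{(\tau)}+\sigma\xi^{(\tau)}$, with independent standard Gaussian noise and $1/B\le\sigma\le1$. The signal is recorded and stationary, has entries in $[-B,B]$, and satisfies*
$$\mathbb E\,d_{\mathrm{TV}}\Big(\mathrm{Law}\big(m^{(\ge\ell)}\mid m^{(\le0)}\big),\ \mathrm{Law}\big(m^{(\ge\ell)}\big)\Big)\le n^Be^{-\ell/B}\qquad(\ell\ge1).$$
*The early steps of a window can be sampled conditionally on its later steps.*

*One population, with true prevalence vectors $p^{(\tau)}$, is observed at times $\tau=1,\dots,N$. For $s\in O$, its target at time $\tau$ lies in $[0,1]$. The target is generated from the covariates up to time $\tau$ and fresh independent randomness, and has conditional mean $p_s^{(\tau)}$.*

Here $T$ is a window length chosen by the analyst, and influence is defined using stationary windows. Divide the horizon into $n$ equal consecutive segments. Let $\mathcal E$ be the event that, in each segment, every state in $S_c$ has time-averaged prevalence at least $\pi$.

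**Theorem 6.1.** *Suppose that Assumptions 2.1 and 6.1 hold, and let $\varepsilon,\zeta,\pi\in(0,1)$. There is an algorithm whose horizon $N$ and running time are polynomial in $n,T,1/\pi,1/\varepsilon,1/\zeta$, and for which*
$$\mathbb P(\mathcal E\text{ holds and the output is not }\varepsilon\text{-accurate})\le\zeta.$$

*Proof.* See Appendix C. □

**Remark 6.1.** This is the data layout of [5], with targets indexed by $O\times[N]$. Suppose that the targets are exact and that the true chain forgets its starting state within $T$ steps, in the sense that $\mathbb E[\max_jh_j^{(1)}-\min_jh_j^{(1)}]\le\varepsilon$ at $\beta^*$ for each $s\in O$. Apply Lemma 3.1 to the window preceding each target. It shows that the supremum, over $\varepsilon$-accurate points, of the mean squared residual has expectation at most $CnT\varepsilon$. Accurate points are then approximate global minimizers of the single-population objective.

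## 7 Two obstructions

The first result shows that the perturbation of the covariates changes the complexity of the problem.

**Proposition 7.1.** *There is an absolute constant $c>0$ such that, for unperturbed covariates ($\sigma=0$) and $T=N=2$, it is NP-hard to distinguish the following cases:*

1. *The targets are exact outputs of some $\beta^*$ that satisfies Assumption 2.1 with $B=3$.*
2. *We have $f_N(\beta)\ge c/n^2$ for every $\beta$.*

*This holds even if every state in $S_c$ has initial mass at least $1/n$.*

*Proof.* See Appendix D. □

The second shows that the perturbation does not make arbitrary initialization safe.

**Proposition 7.2.** *There is an absolute constant $\sigma>0$ with the following property. For every $K\ge1$, some instance with $n=3K+1$ satisfies the hypotheses of Theorem 5.1 with $B=3$, $T=2$, $\gamma=1$, and $\pi=1/(2K)$, and its function $F$ has at least $2^K-1$ strict local minimizers in the interior of $\Theta$ that are not global.*

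*Proof.* See Appendix D. □

## 8 Discussion

Under our assumptions, hidden states and correlated covariates do not prevent efficient global calibration. A candidate model either yields a test that calibrates another state, or the remaining states barely affect the targets. When every covariate-dependent state matters, the least-squares solution is unique and a properly initialized first order method finds it.

These are complexity guarantees, and we have not evaluated the algorithm numerically. The polynomial degrees depend on $B$, and Lemma 2.1 obtains its constants by compactness. The results also do not cover the OUD case study of [5] as it stands. That study has annual targets, holds covariates constant within each year, and fits separate coefficients to each county.

Three directions remain open.

**Coarser observation schedules.** Equation (11) compares consecutive follow-up lengths. An extension to annual observations of a monthly chain would be useful.

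**Less information about the covariates.** We require the signal to be recorded or simulable. It is natural to ask how accurately its conditional law must be estimated.

**Other initial distributions.** Birth cohorts often start in a single state. We do not know whether Theorem 4.1 holds without the lower bound on initial mass.

## A Proofs for Section 2

*Proof of Lemma 2.1.* The upper bounds follow from $0\le P_{ii}\le1$ and (3). For the lower bounds, we show that three kinds of functions of $x_i$ are nonconstant, and then use compactness.

Write $g_j=g_{ij}(z_{ij})$. To *switch off* $j$ means to set $x_{ij}=-uw_{ij}$ and let $u\to\infty$. Because $w_{ij}\ne0$, both $g_j$ and its derivatives with respect to the coefficients then tend to zero.

**Step 1: if $V^\top q_i$ is constant, then $V=0$.** Switching off all transitions shows that the constant is zero. Thus $\sum_jV_jg_j=0$. Switching off all transitions except $j$ gives $V_j=0$.

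**Step 2: if $P_{ii}(\cdot,\theta)-P_{ii}(\cdot,\theta')$ is constant, then $\theta=\theta'$.** For every parameter in $\Theta_i$, the vector $(z_{ij})_j$ ranges over all of $\mathbb R^{C_i}$. The two functions therefore have the same bounded range, so the constant is zero.

If $ii$ is fixed, the two parameters give the same function $\sum_jg_j$. Taking the infimum over all covariate blocks except $x_{ij}$ shows that they give the same $g_j$. Strict monotonicity then gives the same affine function $z_{ij}$.

If $ii$ is covariate-dependent, the two parameters give the same function
$$1/P_{ii}-1=\Big(c_i+\sum_{j\ne i}g_j\Big)\Big/g_i.$$
Taking the infimum over the blocks with $j\neq i$ identifies $g_i$. The previous argument then applies to $\sum_{j\ne i}g_j$.

**Step 3: if $e^\top\nabla_\theta P_{ii}(\cdot,\theta)$ is constant, then $e=0$.** Let a dot denote differentiation in direction $e$. Switching off all transitions shows that the constant is zero.

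If $ii$ is fixed, then $\sum_j\dot g_j=0$, and switching off all transitions except $j$ gives $\dot g_j=0$. Otherwise,
$$\dot g_i\Big(c_i+\sum_{j\ne i}g_j\Big)=g_i\sum_{j\ne i}\dot g_j.$$
Switching off all $j\ne i$ gives $\dot g_i=0$, and then each remaining $\dot g_j$ vanishes as before. Since $g'>0$, every affine function $\dot z_{ij}$ is zero. Hence $e=0$.

**Step 4: compactness.** Consider the functions $G=V^\top q_i(\cdot,\theta)$ with $\|V\|=1$, together with the functions
$$G=\int_0^1e^\top\nabla_\theta P_{ii}\big(\cdot,\theta'+u(\theta-\theta')\big)\,du,\qquad \|e\|=1,\quad\theta-\theta'=\|\theta-\theta'\|e.$$
The latter is a normalized difference when $\theta\ne\theta'$, and a directional derivative when $\theta=\theta'$. Each $G$ is real analytic, and it is nonconstant by Steps 1–3.

There are finitely many choices of dimensions, transition functions, and type of self-transition. For each choice, the parameters of $G$ range over a compact set. We include among these parameters the weights $c_i$ and $\hat p_{ii}$, the center $\mu$, and $\sigma\in[0,1]$.

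For a multi-index $\nu\ne0$, put $E_\nu=\mathbb E[\partial^\nu G(\mu+\sigma\xi)]$. The derivatives of $G$ grow at most linearly, uniformly in the parameters, so $E_\nu$ is continuous on this compact set. Gaussian integration by parts gives
$$\mathbb E[G(\mu+\sigma\xi)H_\nu(\xi)]=\sigma^{|\nu|}E_\nu.$$

At each parameter value, some $E_\nu$ is nonzero. For $\sigma=0$ this follows from analyticity, and for $\sigma>0$ from completeness of the Hermite polynomials [2]. The open sets $\{E_\nu\ne0\}$ therefore have a finite subcover. This gives $R$ and $c$ such that $\max_{1\le|\nu|\le R}|E_\nu|\ge c$ everywhere, and so $\|\mathcal M_\mu G\|\ge c\sigma^R$.

It remains to bound $\|\Phi_\mu(\theta)\|$ from below. By (1), $P_{ii}$ is a constant plus $V^\top q_i$, where $V_j=(e_j-r_i)_i$. Assumption 2.1 gives $\|V\|\ge B^{-2}$, so the first bound applies. □

## B Proofs for Section 5

*Proof of Theorem 5.1.* **Quadratic growth.** Fix $i\in S_c$. Choose $s$, $b=(i,t)$, and $j$ with $\mathbb E|v_{bj}|\ge\gamma/B$. Apply Lemma 4.1 to the test $W=\operatorname{sgn}(v_{bj})$ with $\eta=\gamma/(2B)$, and fix a grid pair with $\|J\|\ge\kappa$.

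For $\beta\in\Theta$, define $J(\beta)$ and $J'(\beta)$ by replacing the targets in (10) with the model outputs at $\beta$. The proof of (11) applies to any coefficients, so $J'(\beta)=\Phi_{\mu'}(\beta_i)J(\beta)^\top$. Hence
$$\big(\Phi_{\mu'}(\beta_i)-\Phi_{\mu'}(\beta_i^*)\big)J^\top=J'(\beta)-J'-\Phi_{\mu'}(\beta_i)\big(J(\beta)-J\big)^\top.$$
By the Cauchy–Schwarz inequality and Lemma 4.1, the right side has norm at most $\eta^{-C}\sqrt{F(\beta)}$. By Lemma 2.1, the left side has norm at least $c\kappa\sigma^R\|\beta_i-\beta_i^*\|$. Squaring and summing over $i$ proves (14). Since $\beta^*$ is interior to $\Theta$ and $F(\beta^*)=0$, we also have $\nabla^2F(\beta^*)\succeq2\lambda I$.

**Concentration.** For $k\le3$, the $k$-th derivative of a row of $P$ along a unit direction in $\beta$ has $\ell_1$ norm at most $C(1+\|x\|_\infty)^k$. Stochastic matrices do not expand the $\ell_\infty$ norm. The product rule therefore bounds the $k$-th derivative of $y_{t,s}$ by $CT^k(1+\|x\|_\infty)^k$, uniformly in $\beta$. Every fixed moment of $\|x\|_\infty$ is at most $CnT$.

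By Markov's inequality, there is a polynomial $L\ge\lambda$ such that, with probability at least $1-\zeta/4$, the first three derivatives of $f_N$ have operator norm at most $L$ everywhere. We take $L$ large enough that the same holds for $F$. Put
$$\rho=\min\Big\{\frac{\lambda}{2L},\frac1{2B}\Big\},\qquad \delta_0=\min\Big\{\frac{\lambda\rho^2}{64},\lambda\varepsilon\Big\}.$$
For $N$ above a polynomial threshold, with probability at least $1-\zeta/2$,
$$\|\nabla f_N(\beta^*)\|\le\delta_0,\qquad\|\nabla^2f_N(\beta^*)-\nabla^2F(\beta^*)\|\le\delta_0,\qquad\sup_\Theta|f_N-\mathbb Ef_N|\le\delta_0,$$
provided the derivative bounds hold. The first two inequalities follow from Chebyshev's inequality. For the third, each replicate contributes a loss in $[0,n(T+1)]$. Apply Hoeffding's inequality [20] on a $\delta_0/(4L)$-net of $\Theta$, and extend using the derivative bounds. The logarithm of the size of this net is polynomial, because $\Theta$ has dimension at most $Bn$.

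**Uniqueness.** The ball of radius $\rho$ about $\beta^*$ lies in $\Theta$, and on this ball $\lambda I\preceq\nabla^2f_N\preceq LI$. If $\beta\in\Theta$ and $\|\beta-\beta^*\|\ge\rho/4$, then (14) gives
$$f_N(\beta)-f_N(\beta^*)\ge\lambda\rho^2/16-2\delta_0>0.$$
Thus every minimizer over the compact set $\Theta$ is within $\rho/4$ of $\beta^*$. By strong convexity, the minimizer $\hat\beta$ is unique. It is stationary and satisfies $\|\hat\beta-\beta^*\|\le\delta_0/\lambda\le\varepsilon$. With exact targets, $f_N(\beta^*)=0$, so $\hat\beta=\beta^*$.

**Convergence.** Apply Theorem 4.1 with accuracy $\min\{\gamma,\rho/(4\sqrt n)\}$ and failure probability $\zeta/4$. Its output is within $\rho/4$ of $\beta^*$, and hence within $\rho/2$ of $\hat\beta$. The Hessian bounds hold throughout the ball of radius $\rho/2$ about $\hat\beta$. For $\beta$ in that ball,
$$\beta-L^{-1}\nabla f_N(\beta)-\hat\beta=(I-L^{-1}\bar H)(\beta-\hat\beta),$$
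where $\bar H$ is the average Hessian on the segment from $\hat\beta$ to $\beta$. The matrix on the right has operator norm at most $1-\lambda/L$. The iterates therefore stay in the ball and contract as claimed. □

## C Proofs for Section 6

*Proof of Theorem 6.1.* We run Algorithm 1 with segment $k$ in place of batch $k$, and change only the estimates supplied to (13). All centers are now zero. Let $\ell$ be an integer, to be chosen below.

**The statistic.** Fix a test $(s,W)$ at $b=(i,t)$ and a time $\tau$. Align step $t$ of a window with time $\tau+\ell+1$. Form $\tilde x$ from the actual covariates at steps $t+1,\dots,T$, sampling steps $0,\dots,t$ from their conditional law given these covariates. Let $Y$ be the target for $s$ at time $\tau+\ell+1+T-t$. Define
$$Z_{\tau,\ell}=Y\,W(\tilde x)\bigotimes_{u=\tau+1}^{\tau+\ell+1}\left[\exp\left(\frac{\|x_i^{(u)}-m_i^{(u)}\|^2-\|x_i^{(u)}\|^2}{2\sigma^2}\right)H(x_i^{(u)}/\sigma)\right].$$
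Given $m$, the bracketed factors are independent, with second moments at most $C$. Thus $\mathbb E\|Z_{\tau,\ell}\|^2\le C^{\ell+1}$.

Let $\hat J$ and $\hat J'$ be the averages of $Z_{\tau,\ell}$ and $Z_{\tau,\ell+1}$, respectively. Both averages run over the $N'$ times $\tau$ for which $\tau$ and $\tau+\ell+T+2$ lie in the current segment. We regard $\hat J$ as a vector, and $\hat J'$ as a matrix whose row index is its first tensor factor.

**Conditional means.** Let $\mathcal F_\tau$ contain the signal, noise, and targets up to time $\tau$, together with the auxiliary randomness used for starting times at most $\tau-\ell-T-2$. The current tests depend only on earlier segments, so they are $\mathcal F_\tau$-measurable.

As in Lemma 4.1, the weights make the $\ell+1$ displayed covariate vectors independent centered Gaussians, conditionally on the signal and all other noise. Expand the conditional mean of $Y$ as a sum over paths starting at time $\tau$. A path contributes zero unless it uses all $\ell+1$ of these vectors, which requires it to occupy state $i$ at times $\tau,\dots,\tau+\ell$. Writing $\phi=\Phi_0(\beta_i^*)$, we obtain
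$$\mathbb E[Z_{\tau,\ell}\mid\mathcal F_\tau]=p_i^{(\tau)}\,\phi^{\otimes\ell}\otimes\mathcal M_0(V_{\tau,\ell}^\top q_i),\qquad V_{\tau,\ell}=\mathbb E[W(\tilde x)v_b\mid\mathcal F_\tau].\tag{15}$$

Let $V$ be the stationary expectation of $Wv_b$, with the test held fixed. After averaging over the simulated steps, $W(\tilde x)v_b$ is a bounded function of covariates later than $\tau+\ell+1$, and its stationary mean is $V$. Assumption 6.1 gives
$$\mathbb E\|V_{\tau,\ell}-V\|_\infty\le2n^Be^{-\ell/B}.\tag{16}$$
Total variation controls all bounded functions simultaneously, so (16) holds even though the test was chosen from past data.

**Errors.** The centered variables $Z_{\tau,\ell}-\mathbb E[Z_{\tau,\ell}\mid\mathcal F_\tau]$ are orthogonal when their starting times differ by at least $\ell+T+2$. Their average therefore has second moment at most
$$C^{\ell+1}(\ell+T+2)/N'.\tag{17}$$
The same bounds hold for $Z_{\tau,\ell+1}$, after adjusting $C$.

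Let $\bar p$ be the average of $p_i^{(\tau)}$ over the starting times used. Define
$$J=\bar p\,(\phi/\|\phi\|)^{\otimes\ell}\otimes\mathcal M_0(V^\top q_i),\qquad J'=\phi J^\top.$$
By Lemma 2.1, $c\le\|\phi\|\le C$. Combining (15)–(17), the expected errors of $\hat J/\|\phi\|^\ell$ and $\hat J'/\|\phi\|^\ell$ as estimates of $J$ and $J'$ are at most
$$Cn^Be^{-\ell/B}+C^{\ell+1}\sqrt{(\ell+T+2)/N'}.$$

The number of tests and $1/\delta$ are polynomial and do not depend on $\ell$ or $N$. Choose $\ell=\lceil C\ln(2nT/(\pi\varepsilon\zeta))\rceil$, and then choose a sufficiently large polynomial $N$. By Markov's inequality and a union bound, all these errors are at most $\delta$ with probability at least $1-\zeta$. The tensors have at most $C^{\ell+2}$ entries, which is polynomial.

**Conclusion.** On $\mathcal E$, we have $\bar p\ge\pi/2$ once each segment has length at least $2(\ell+T+3)/\pi$. By Lemma 2.1, a test of strength greater than $\eta$ then has $\|J\|\ge\kappa$, provided the constant in $\kappa$ is small enough.

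The unknown factor $\|\phi\|^\ell$ is common to all tests at state $i$. It affects neither the choice of the largest $\|\hat J\|$ nor the ratio in (13). Lemma 4.2 therefore applies, and the proof of Theorem 4.1 gives the result. □

## D Proofs for Section 7

Both proofs use the same gadget. Gadget $k\in[K]$ has two transient states $a_k,b_k$ and an absorbing state $d_k$. Each transient state has initial mass $\pi=1/(2K)$, a fixed self-transition of weight $1$, and other fixed transitions of total weight $1$. It also has an exponential transition to $d_k$ with one covariate. All entries of $m$ equal a common sign $\chi\in\{-1,1\}$, and $T=2$.

Suppose that $\sigma=0$, and let $q_a$ and $q_b$ be the two probabilities of moving to $d_k$. The mass entering $d_k$ in the first and second steps is
$$\pi(q_a+q_b)\qquad\text{and}\qquad\tfrac\pi2\big(q_a(1-q_a)+q_b(1-q_b)\big).\tag{18}$$
These two numbers determine the unordered pair $\{q_a,q_b\}$ continuously. At all times, the prevalence of $d_k$ is symmetric in $q_a$ and $q_b$.

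Let $\theta^\pm$ have intercept $\pm\ln2$ and slope $\ln2$. The corresponding probabilities are $2/3$ and $1/3$ when $\chi=1$, and $1/3$ and $1/9$ when $\chi=-1$.

*Proof of Proposition 7.1.* Exact cover by 3-sets is NP-complete even when each element lies in at most three sets [6, problem SP2]. We may assume that each element lies in at least one set.

Create one gadget per set, one absorbing state per element, and a spare absorbing state. Give $a_k$ a fixed transition of weight $1/3$ to each element of its set. Give $b_k$ a fixed transition of weight $1$ to the spare state. Observe the states $d_k$ and the element states, using one replicate for each value of $\chi$.

Set the targets of $d_k$ to the values produced by the unordered pair $\{\theta^+,\theta^-\}$. Set the targets of an element to the values produced when exactly one adjacent $a_k$ has coefficients $\theta^+$ and the others have $\theta^-$. These targets are rational and can be computed without knowing a cover.

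If an exact cover exists, give $(a_k,b_k)$ the coefficients $(\theta^+,\theta^-)$ for the chosen sets and $(\theta^-,\theta^+)$ for the others. This matches all targets and satisfies Assumption 2.1.

Conversely, suppose that $f_N(\beta)<c/n^2$. Every residual is then at most $\sqrt{2c}\,\pi$ in absolute value. Take $\chi=1$. For small $c$, (18) forces each pair $\{q_{a_k},q_{b_k}\}$ to be within $1/100$ of $\{2/3,1/3\}$. Choose set $k$ if $q_{a_k}$ is near $2/3$.

After one step, an element $e$ has prevalence $\pi\sum_{k\ni e}(1-q_{a_k})/6$. If $e$ lies in $N_e$ chosen sets, comparison with its target gives
$$|N_e-1|/3\le3/100+6\sqrt{2c}.$$
For small $c$, this forces $N_e=1$ for every element. The chosen sets form an exact cover. □

*Proof of Proposition 7.2.* Use $K$ gadgets, send all fixed exits to one spare absorbing state, and observe only the states $d_k$. Let $\chi$ be uniform, and give every gadget the true coefficients $(\theta^+,\theta^-)$. With $s=d_k$, the contrasts at $(a_k,T)$ and $(b_k,T)$ equal $1$. Hence $\gamma=1$. The objective separates as
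$$F(\beta)=\pi^2\sum_{k=1}^KF_\sigma(\beta_{a_k},\beta_{b_k}),$$
where $F_\sigma$ does not depend on $K$.

At $\sigma=0$, the swapped point $(\theta^-,\theta^+)$ is a zero of $F_0$. We claim that its Hessian is positive definite. For each $\chi$, the map from $(q_a,q_b)$ to (18) has a nonsingular derivative, because $q_a\ne q_b$. The map from an intercept and a slope to the probabilities at $\chi=\pm1$ also has a nonsingular derivative. The Jacobian of the residuals is therefore injective, which proves the claim.

By dominated convergence, $F_\sigma$ is smooth jointly in $\sigma$ and the coefficients. The implicit function theorem shows that, for a sufficiently small fixed $\sigma>0$, it has a strict local minimizer near the swapped point and in the interior of the parameter set. By (14) with $K=1$, this minimizer has positive value, while $(\theta^+,\theta^-)$ is a strict minimizer with value zero.

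Choosing one of these two points in each gadget gives $2^K$ strict local minimizers of $F$. Only one of them is global. □
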